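\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\title{The Sample Complexity of Robust Distributed Gradient Descent:\\
Exponential Under Byzantine Failures,\\ Polynomial Under Data Poisoning}
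\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient descent is usually protected against misbehaving workers by replacing the average with a robust aggregation rule. This gives the same optimization guarantees under \textit{Byzantine failures} and under \textit{data poisoning}. The known gap in generalization error is a bounded factor, unless almost half of the workers misbehave. We ask: \textit{How much more data does the algorithm need under Byzantine failures?} We prove that in high dimension it needs exponentially more, even for i.i.d.\ data and smooth, convex, Lipschitz losses. Suppose that $f\le n/3$ of $n$ workers misbehave and that each worker holds $m$ samples. Then
\textit{(i)} under data poisoning, the $\mathrm{SMEA}$ rule has excess population risk $\cO(m^{-1/5})$ in every dimension; whereas
\textit{(ii)} under Byzantine failures, the best dimension-free rate of any deterministic permutation-invariant robust rule is $\Theta\big((f/n)^2/\log m\big)$, with any stopping time.
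The geometric median attains the second rate.
\end{abstract}

\section{Introduction}

In distributed learning, a server trains a model with the help of workers that it cannot fully trust. The basic defense is robust distributed gradient descent ($\mathrm{GD}$). Each worker repeatedly reports the gradient of its local empirical risk, and the server combines the reports with a median, a trimmed mean or a spectral filter \citep{chen2017,yin2018,allouah2023a}. This algorithm is used against Byzantine workers, who may send anything, and against poisoned workers, who run the protocol on corrupted data.

The two threats allow the same optimization guarantees \citep{farhadkhani2024}. \citet{boudou2025} asked whether they differ on unseen data, and proved that they do. For the $\mathrm{SMEA}$ rule, one sample per worker, and $f\ge n/3$ misbehaving workers out of $n$, they separate the two generalization errors by a factor of order $(n-f)/\sqrt{f(n-2f)}$. This factor is bounded unless $f/n$ approaches $1/2$. Their stability bounds also remain positive, under both threats, as the number of samples grows. It is therefore unclear whether the gap survives more data, a better rule or early stopping, and whether it affects the population risk that one can reach.

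We study the population risk directly, in the most favorable setting: all honest workers sample from one distribution, and the loss is smooth and convex. The error of a robust rule is proportional to the disagreement between honest workers. With $m$ samples each, this disagreement is of order $1/\sqrt m$ at any fixed parameter, so one might expect Byzantine workers to be nearly powerless. We show that they can use their small influence to move the parameter to a place where honest workers disagree more, which increases their influence. After a number of rounds logarithmic in $m$, the benefit of a large sample is lost. Poisoned workers cannot start this feedback against $\mathrm{SMEA}$.

\paragraph{Summary of our contributions.}
Write $\alpha=f/n$.
(1) For \emph{every} deterministic permutation-invariant robust rule and every $f\ge1$, we construct a realizable problem of polynomial dimension and a Byzantine attack under which all iterates, and all their averages, have excess population risk $\Omega(\alpha^2/\log m)$. The iterates converge to a point with zero training loss and population risk $\Omega(\alpha^2)$. The geometric median with early stopping matches the first bound (Section~\ref{sec:byz}).
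(2) Under data poisoning, the generalization error and the excess risk of $\mathrm{SMEA}$ vanish polynomially in $m$, in every dimension (Section~\ref{sec:pois}). The sample complexities of the two threat models are thus exponentially far apart.
(3) We identify the cause of the gap (Section~\ref{sec:origin}). It is the adversary's knowledge of the honest samples, and the irregularity of Byzantine messages plays no role. We also show that permutation invariance cannot be dropped from the lower bound.
Table~\ref{tab} collects the rates.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & Byzantine failures & Data poisoning\\ \hline
Excess population risk & $\Theta(\alpha^2/\log m)$ & $\cO(m^{-1/5})$\\
Samples for excess risk $\varepsilon$ & $\exp(\Theta(\alpha^2/\varepsilon))$ & $\cO(\varepsilon^{-5})$\\
Attained by & geometric median & $\mathrm{SMEA}$
\end{tabular}
\caption{Dimension-free guarantees of robust distributed $\mathrm{GD}$ with the best permutation-invariant rule, for $\alpha=f/n\le1/3$. The Byzantine column assumes that $m$ and $1/\varepsilon$ exceed a fixed power of $n$.}\label{tab}
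\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
There are $n$ workers. An unknown set $\cB$ of $f$ of them misbehave, where $1\le f<n/2$, and $\cH=[n]\setminus\cB$ are honest. Each $i\in\cH$ holds a dataset $\cD_i$ of $m$ samples from a distribution $p$ on $\cZ$. All samples are independent, and we write $\cS=(\cD_i)_{i\in\cH}$. The population and empirical risks are
\[
R(\theta)=\E_{z\sim p}\,\ell(\theta;z),\qquad
\widehat R_i(\theta)=\frac1m\sum_{z\in\cD_i}\ell(\theta;z),\qquad
\widehat R_\cH=\frac1{n-f}\sum_{i\in\cH}\widehat R_i .
\]
We call the loss \emph{regular} if each $\ell(\cdot;z)$ is convex, $1$-Lipschitz and $1$-smooth on $\R^d$, and we assume that $R$ is finite. Norms are Euclidean. The parameter set $\Theta$ is the unit ball, $\Pi$ is the projection onto it, and $R^\star=\min_\Theta R$. The \emph{excess risk} of $\theta$ is $R(\theta)-R^\star$.

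\paragraph{Threat models.}
We use the two models of \citet{boudou2025}.

\textit{Byzantine failures.} The workers in $\cB$ observe the honest messages, including those of the current round, and send arbitrary vectors. They have no other access to $\cS$.

\textit{Data poisoning.} The workers in $\cB$ follow the protocol on datasets $\cD_i\in\cZ^m$ of their choice. These may depend on $p$, the loss and the algorithm, but not on $\cS$.

\paragraph{Background on robust distributed gradient descent.}
An aggregation rule is a Borel map $F:(\R^d)^n\to\R^d$. With a learning rate $\gamma\in(0,1]$, the algorithm is
\begin{equation}\label{eq:gd}
\theta_0=0,\qquad \theta_{t+1}=\Pi\big(\theta_t-\gamma F(g^{(1)}_t,\dots,g^{(n)}_t)\big),\qquad g_t^{(i)}=\nabla\widehat R_i(\theta_t)\ \text{ for } i\in\cH .
\end{equation}
The rule is \emph{$(f,\kappa)$-robust} if $\|F(g_1,\dots,g_n)-\overline g_S\|^2\le\kappa\|\Sigma_S\|_{\rm sp}$ for all inputs and all sets $S$ of size $n-f$. Here $\overline g_S$ and $\Sigma_S$ are the mean and covariance of $(g_i)_{i\in S}$. The rule $\mathrm{SMEA}$ returns $\overline g_S$ for a set that minimizes $\|\Sigma_S\|_{\rm sp}$. It has $\kappa=\cO(\alpha)$ when $\alpha\le1/3$ \citep[Proposition 5.1]{allouah2023b}. Our Byzantine bounds need only a weaker form of robustness.

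\begin{definition}
Let $\lambda\ge1$. A rule is \emph{$\lambda$-confined} if, whenever $n-f$ of its inputs lie in a ball of radius $r\ge0$, its output lies in the concentric ball of radius $\lambda r$. A rule is \emph{anonymous} if permuting its inputs does not change its output.
\end{definition}

\begin{lemma}\label{lem:confined}
An $(f,\kappa)$-robust rule is $\sqrt{1+\kappa}$-confined, even if the spectral norm in the definition is replaced by the trace. The geometric median is $\sqrt{1+\alpha^2/(1-2\alpha)}$-confined.
\end{lemma}

The second statement is due to \citet{minsker2015}; Appendix~\ref{app:basic} proves both. For $\alpha\le1/3$, the coordinate-wise median, the trimmed mean and Krum satisfy the trace version with $\kappa=\cO(1)$ \citep{allouah2023a}. So all the rules above are $\lambda_0$-confined for an absolute constant $\lambda_0$. They are anonymous when ties are broken by value, for example lexicographically.

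\paragraph{Sample complexity under misbehaving workers.}
We compare the threat models through the amount of data that~\eqref{eq:gd} needs when it is tuned as well as possible.

\begin{definition}
Let $m^{\rm byz}(\varepsilon)$ be the least $m$ with the following property. In every dimension, there are an anonymous $\lambda_0$-confined rule, a learning rate $\gamma\in[1/m,1]$, and a way of selecting an output in the convex hull of the iterates, such that the expected excess risk is at most $\varepsilon$ for all regular losses, all distributions and all Byzantine attacks. Define $m^{\rm pois}(\varepsilon)$ in the same way for data poisoning.
\end{definition}

\section{Population Risk of Robust Distributed Gradient Descent}\label{sec:main}

We first determine the optimal rate under Byzantine failures. We then bound the risk under data poisoning and compare the two.

\subsection{The Case of Byzantine Failures}\label{sec:byz}

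\textbf{Upper bounds.} The quantity $\lambda-1$ controls how quickly the iterates can leave the trajectory of $\mathrm{GD}$ on the population risk.

\begin{theorem}\label{thm:upper}
Consider the setting of Section~\ref{sec:prelim} under Byzantine failures, with a regular loss and a $\lambda$-confined rule. For every $T\ge1$,
\[
\E R(\theta_T)-R^\star\le\frac1{2\gamma T}+\lambda\gamma T\exp\Big(\frac{(\lambda-1)\gamma T}2\Big)\sqrt{\frac nm}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Let $\Delta_t$ be the difference between $\theta_t$ and the population iterate. By co-coercivity, this displacement changes each honest gradient by a vector in the ball with diameter $[0,\Delta_t]$. A step along any vector in that ball is non-expansive. The rule enlarges the ball by the factor $\lambda$, so $\|\Delta_t\|$ grows by at most $1+\gamma(\lambda-1)/2$ per round, apart from sampling noise. See Appendix~\ref{app:basic}.
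\end{proof}

For the geometric median and $\alpha\le1/3$ we have $\lambda-1\le\frac32\alpha^2$. Taking $\gamma=1$ and $T=\lceil\log m/(3\alpha^2)\rceil$ gives excess risk $\cO(\alpha^2/\log m)$ once $m$ exceeds a fixed power of $n$.

\medskip\noindent\textbf{Lower bounds.} Our main result shows that this logarithmic rate is the true one, and that no anonymous rule improves on it.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C_1>0$ for which the following holds. Let $1\le f<n/2$, $m\ge1$, $\gamma\in(0,1]$, $\lambda\ge1$ and $d\ge(nm\lambda/\gamma)^{C_1}$. Let $F$ be any anonymous $\lambda$-confined rule on $\R^d$. Then there are a nonnegative regular loss, a distribution with $R^\star=0$, and a Byzantine attack such that, with probability at least $0.9$:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item every $\theta$ in the convex hull of $\{\theta_t:t\ge0\}$ satisfies
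\[
R(\theta)\ge\frac{c_1\,\alpha^2}{\lambda^2\log(nm/\gamma)};
\]
\item the iterates converge and $\widehat R_\cH(\theta_t)\to0$, but
\[
R(\theta_t)\ge\frac{c_1\alpha^2}{\lambda^2}\qquad\text{for all }\ t\ge\frac{C_1\lambda^2\log(nm/\gamma)}{\gamma\alpha^2}.
\]
\end{enumerate}
On this event the projection is never active, so the result also holds without it.
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:lower}. It has four ingredients.

\textit{(i)} We attach a direction $u$ to each possible training set. The Byzantine workers identify the training set from the first messages. They then hide in the sampling noise to give the iterate a polynomially small coordinate $x$ along $u$. Meanwhile all workers make progress on a simple task in another direction, which takes of order $\log m/\alpha^2$ rounds. Stopping before it is done is costly.

\textit{(ii)} We split the workers into $k\approx1/\alpha$ blocks, one of them Byzantine. The other $k-1$ blocks have gradients at the vertices of a regular simplex of size $r$. Each of these gradients pulls $x$ back, at speed $r/(2k)$. The Byzantine block adds a $k$th vertex that makes the configuration fully symmetric. The centroid of all $k$ vertices pushes $x$ \emph{forward}, at speed about $r/(2k)$. Smoothness and convexity allow $r$ to be of order $x/k$, so $x$ grows at the exponential rate $1/k^2$.

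\textit{(iii)} An arbitrary rule need not return the centroid. However, if it is anonymous, it ranks the vertices of a randomly rotated simplex in any given order with probability at least $1/k!$. By concentration of measure, almost every such simplex has a tiny perturbation that is ranked in the order we want. We rank the Byzantine block first, and order the others so that the rule's preferences among them cancel over time.

\textit{(iv)} We verify that one smooth convex loss produces the prescribed gradients for most training sets simultaneously. We then add a term that charges about $x^2$ to every sample outside the training set.
\end{proof}

Part (i) covers iterate averaging and early stopping, even if the stopping time is chosen with exact knowledge of $R$. Part (ii) shows that the long-run failure is entirely one of generalization. The theorem also applies in a given dimension $d$. For $\gamma=1$ and $\lambda=\cO(1)$, excess risk $\varepsilon$ requires $nm\ge\min\{d^{\Omega(1)},\exp(\Omega(\alpha^2/\varepsilon))\}$.

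\subsection{The Case of Data Poisoning}\label{sec:pois}

\textbf{Upper bounds.} Under data poisoning, the uniform stability of $\mathrm{SMEA}$ is of order at least $\gamma Tf/(n-f)$ for every $m$ \citep{boudou2025}. We show that its generalization error nevertheless vanishes. Call $F$ a \emph{selection rule} if its output is always the average of $n-f$ of its inputs.

In the next theorem, honest workers may have different distributions, with population risks $R_i$. In that case $R$ denotes their average, and we put $\Gamma^2=\sup_{\theta\in\Theta}\frac1{n-f}\sum_{i\in\cH}\|\nabla R_i(\theta)-\nabla R(\theta)\|^2$. For i.i.d.\ data, $\Gamma=0$.

\begin{theorem}\label{thm:pois}
Consider~\eqref{eq:gd} under data poisoning, with a regular loss and a selection rule. For every $T\ge1$ and every dimension:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\big|\E[R(\theta_T)-\widehat R_\cH(\theta_T)]\big|\le(3+16\gamma T)\sqrt{T/m}$;
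\item if the rule is also $(f,\kappa)$-robust, then
\[
\E R\Big(\frac1T\sum_{t=1}^T\theta_t\Big)-R^\star\le\frac1{2\gamma T}+2\sqrt\kappa\,\Gamma+16(1+\sqrt\kappa)(1+2\gamma T)\sqrt{\frac Tm}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Replace each honest empirical risk by its expectation, and follow all possible sequences of selected subsets. This gives a tree of at most $2^{nT+1}$ points. The tree does not depend on $\cS$, because the poisoned datasets do not. Honest gradients therefore concentrate uniformly on it. Once the subsets are fixed, each step is non-expansive, so the actual run stays close to one branch. See Appendix~\ref{app:pois}.
\end{proof}

\paragraph{Exponential gap with Byzantine bounds.}
The three theorems give the separation announced in the introduction.

\begin{corollary}\label{cor:gap}
For $1\le f\le n/3$ and $0<\varepsilon\le1$,
\[
m^{\rm pois}(\varepsilon)=\cO(\varepsilon^{-5}),\qquad
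\frac{\exp(\Omega(\alpha^2/\varepsilon))}{\sqrt n}\le m^{\rm byz}(\varepsilon)\le\cO(n\varepsilon^{-4})\exp(\cO(\alpha^2/\varepsilon)).
\]
\end{corollary}
\begin{proof}
For the upper bounds take $\gamma=1$ and $T=\lceil1/\varepsilon\rceil$, with $\mathrm{SMEA}$ in Theorem~\ref{thm:pois} and the geometric median in Theorem~\ref{thm:upper}. For the lower bound, Theorem~\ref{thm:lower} and $\gamma\ge1/m$ give $\varepsilon\ge0.9\,c_1\alpha^2/(\lambda_0^2\log(nm^2))$.
\end{proof}

The gap also occurs on a single problem. Apply Theorem~\ref{thm:lower} to $\mathrm{SMEA}$ with $\gamma=1$, fixed $n$ and $f$, and $T=\lceil m^{1/5}\rceil$. The averaged iterate has risk $\cO(m^{-1/5})$ under every poisoning attack, and $\Omega(1/\log m)$ under the Byzantine attack.

\section{Origin of the Gap}\label{sec:origin}

Poisoned workers are restricted in two ways: their messages are gradients of a fixed regular function, and that function does not depend on the honest samples. \citet{boudou2025} attribute their stability gap to both restrictions. The exponential gap is due to the second alone. Both results of this section are proved in Appendix~\ref{app:origin}.

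\begin{proposition}\label{prop:adaptive}
Theorem~\ref{thm:lower} remains true if the misbehaving workers must follow the protocol, but may choose their datasets after seeing the honest messages of round $0$.
\end{proposition}

\noindent\textbf{Is anonymity needed?}
A rule without memory cannot learn who is Byzantine, so identities may seem useless to it. However, the attack has to pass through every scale of disagreement. A rule that excludes a different set of workers at each scale will block the attack at one of them.

\begin{proposition}\label{prop:identity}
Let $M=\binom nf$. For every $T\ge1$ and every dimension, there is a $3$-confined rule, not anonymous, such that with $\gamma=1$, for all regular losses and all Byzantine attacks,
\[
\E R(\theta_T)-R^\star\le\frac1{2T}+4T(2T+1)^M\sqrt{\frac{nT}m}.
\]
\end{proposition}

The exponent is impractical. Still, the rate is polynomial in $m$ for fixed $n$ and $f$, so Theorem~\ref{thm:lower} is false without anonymity.

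\section{Related Work}

The closest work is \citet{boudou2025}, whose question and threat models we adopt. \citet{boudou2026b} extend its stability bounds to locally private algorithms. \citet{boudou2026a} prove that only positively affine rules preserve monotonicity or co-coercivity, and deduce that other rules can have expansive steps and worse stability. Theorem~\ref{thm:lower} shows that Byzantine workers can sustain such expansion over many rounds on typical i.i.d.\ samples, and Theorem~\ref{thm:upper} shows that the resulting rate is sharp.

Population risk bounds for~\eqref{eq:gd} with i.i.d.\ data were obtained by \citet{chen2017}, \citet{yin2018} and \citet{zhu2023}. They handle the reuse of samples by covering the parameter space, and so depend polynomially on $d$. Our lower bound shows that some polynomial dependence is necessary for polynomial rates on smooth convex losses. The issue does not arise when each round uses fresh samples \citep{alistarh2018,farhadkhani2024}. \citet{karimireddy2021} prove an error floor for permutation-invariant methods with stochastic gradients. That floor is proportional to the gradient variance, hence to $1/m$ for batches of size $m$. \citet{allouah2023c} show that heterogeneity which grows with the gradient lowers the breakdown point. In our construction the distributions are identical, and the attack creates the heterogeneity.

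Our proofs use several earlier ideas. Directions that are penalized only by unseen samples come from \citet{shalev2010} and \citet{feldman2016}. \citet{amir2021} and \citet{livni2024} drive plain $\mathrm{GD}$ into such directions with nonsmooth losses, the latter by interpolating sample-dependent gradients. With smooth losses plain $\mathrm{GD}$ is stable \citep{hardt2016}, although acceleration can be exponentially unstable \citep{attia2021}. The simplex is the classical obstruction to agreement inside the honest convex hull \citep{mendes2015}. Confinement is a version, for all enclosing balls, of the relaxed ball validity of \citet{cambus2026}. Concentration of measure was used to find adversarial perturbations by \citet{mahloujifar2019}, among others. The counting argument in Theorem~\ref{thm:pois} is in the spirit of the description-length bounds of \citet{dwork2015}.

\section{Conclusion}

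For robust distributed $\mathrm{GD}$ in high dimension, Byzantine failures cost exponentially more data than poisoning. This holds for i.i.d.\ smooth convex problems, any fixed fraction $\alpha\le1/3$ of misbehaving workers, and the best anonymous rule. The lower bound concerns the algorithm~\eqref{eq:gd} with a deterministic rule and a constant learning rate. It is not an information-theoretic limit, as Proposition~\ref{prop:identity} shows. The hard losses are tailored to the rule, and we have not optimized the large exponent $C_1$.

\paragraph{Practical implications.}
\citet{boudou2025} suggest zero-knowledge proofs that tie each update to a committed dataset. Our results show that this defense can save exponentially many samples, and that its timing matters. By Proposition~\ref{prop:adaptive}, the guarantee is lost if a worker may commit after seeing a single round of honest messages.

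\paragraph{Future work.}
Three questions remain open:
\textit{(i)} whether the lower bound extends to randomized rules and to momentum;
\textit{(ii)} the optimal polynomial rate under data poisoning;
\textit{(iii)} the smallest dimension in which the logarithmic rate appears.

\begin{thebibliography}{99}\small
\bibitem[Alistarh et~al.(2018)]{alistarh2018} D.~Alistarh, Z.~Allen-Zhu, J.~Li. Byzantine stochastic gradient descent. \emph{NeurIPS}, 2018.
\bibitem[Allouah et~al.(2023a)]{allouah2023a} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[Allouah et~al.(2023b)]{allouah2023b} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. On the privacy-robustness-utility trilemma in distributed learning. \emph{ICML}, 2023.
\bibitem[Allouah et~al.(2023c)]{allouah2023c} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. \emph{NeurIPS}, 2023.
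\bibitem[Amir et~al.(2021)]{amir2021} I.~Amir, T.~Koren, R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem[Attia and Koren(2021)]{attia2021} A.~Attia, T.~Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem[Boudou et~al.(2025)]{boudou2025} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020, 2025.
\bibitem[Boudou et~al.(2026a)]{boudou2026a} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
\bibitem[Boudou et~al.(2026b)]{boudou2026b} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness. arXiv:2607.01492, 2026.
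\bibitem[Cambus et~al.(2026)]{cambus2026} M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, S.~Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
\bibitem[Chen et~al.(2017)]{chen2017} Y.~Chen, L.~Su, J.~Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491, 2017.
\bibitem[Dwork et~al.(2015)]{dwork2015} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem[Farhadkhani et~al.(2024)]{farhadkhani2024} S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv preprint, 2024.
\bibitem[Feldman(2016)]{feldman2016} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
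\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Karimireddy et~al.(2021)]{karimireddy2021} S.~P. Karimireddy, L.~He, M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem[Livni(2024)]{livni2024} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
\bibitem[Mahloujifar et~al.(2019)]{mahloujifar2019} S.~Mahloujifar, D.~Diochnos, M.~Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. \emph{AAAI}, 2019.
\bibitem[Meckes(2019)]{meckes2019} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Mendes et~al.(2015)]{mendes2015} H.~Mendes, M.~Herlihy, N.~Vaidya, V.~Garg. Multidimensional agreement in Byzantine systems. \emph{Distributed Computing}, 28, 2015.
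\bibitem[Minsker(2015)]{minsker2015} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21, 2015.
\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem[Taylor et~al.(2017)]{taylor2017} A.~Taylor, J.~Hendrickx, F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.
\bibitem[Yin et~al.(2018)]{yin2018} D.~Yin, Y.~Chen, K.~Ramchandran, P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.
\bibitem[Zhu et~al.(2023)]{zhu2023} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song, M.~I. Jordan. Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}, 2023.
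\end{thebibliography}

\appendix
\section*{Organization of the appendix}
\begin{itemize}[itemsep=0pt]
\item Appendix~\ref{app:basic} recalls standard facts and proves Lemma~\ref{lem:confined} and Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves the lower bound, Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:pois} proves Theorem~\ref{thm:pois}.
\item Appendix~\ref{app:origin} proves Propositions~\ref{prop:adaptive} and~\ref{prop:identity}.
\end{itemize}

\section{Standard Facts and the Byzantine Upper Bound}\label{app:basic}

\subsection{Smooth Convex Functions}

A convex $1$-smooth function $\phi$ is co-coercive: $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}$. Hence $x\mapsto\Pi(x-\gamma\nabla\phi(x))$ is non-expansive for $\gamma\le1$.

Let $\theta^\star$ minimize $R$ on $\Theta$, let $\theta\in\Theta$, and let $\theta^+=\Pi(\theta-\gamma v)$. Smoothness and convexity give $R(\theta^+)-R^\star\le\ip{\nabla R(\theta)}{\theta^+-\theta^\star}+\frac1{2\gamma}\|\theta^+-\theta\|^2$. The projection gives $\gamma\ip v{\theta^+-\theta^\star}\le\ip{\theta-\theta^+}{\theta^+-\theta^\star}$. Together these yield
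\begin{equation}\label{eq:descent}
R(\theta^+)-R^\star\le\frac{\|\theta-\theta^\star\|^2-\|\theta^+-\theta^\star\|^2}{2\gamma}+2\|v-\nabla R(\theta)\|.
\end{equation}

We also need the interpolation theorem of \citet{taylor2017}. We include a proof, since we use it for infinite families and with a Lipschitz bound. For two triples $A=(\theta_A,g_A,V_A)$ and $B=(\theta_B,g_B,V_B)$ in $\R^d\times\R^d\times\R$, define
\[
D(A,B)=V_A-V_B-\ip{g_B}{\theta_A-\theta_B}-\|g_A-g_B\|^2 .
\]

\begin{lemma}\label{lem:interp}
Suppose that a nonempty family of triples satisfies $\|g_A\|\le\frac12$ and $D(A,B)\ge0$ for all $A,B$. Then some convex, $\frac12$-Lipschitz, $\frac12$-smooth function has value $V_A$ and gradient $g_A$ at $\theta_A$ for every $A$.
\end{lemma}
\begin{proof}
Put $x_A=\theta_A-2g_A$ and $\phi(x)=\sup_B\{V_B-\|g_B\|^2+\ip{g_B}{x-x_B}\}$. At $x_A$, the term indexed by $B$ equals $V_A-\|g_A\|^2-D(A,B)$. So $\phi$ is finite, convex and $\frac12$-Lipschitz, with $\phi(x_A)=V_A-\|g_A\|^2$ and $g_A\in\partial\phi(x_A)$. Its Moreau envelope $\theta\mapsto\min_x\{\phi(x)+\frac14\|x-\theta\|^2\}$ is convex, $\frac12$-Lipschitz and $\frac12$-smooth. At $\theta_A$ the minimum is attained at $x_A$, so the value is $V_A$ and the gradient is $g_A$.
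\end{proof}

\subsection{Proof of Lemma~\ref{lem:confined}}

Suppose that the inputs indexed by $S$, with $|S|=n-f$, lie in the ball of center $o$ and radius $r$. Then $\operatorname{tr}\Sigma_S+\|\overline g_S-o\|^2\le r^2$. By Cauchy--Schwarz,
\[
\|F-o\|\le\sqrt{\kappa\operatorname{tr}\Sigma_S}+\|\overline g_S-o\|\le\sqrt{1+\kappa}\,r .
\]
Now suppose that a geometric median is at distance $s>r$ from $o$. The derivative of the sum of distances, in the direction of $o$, is at most $f-(n-f)\sqrt{1-r^2/s^2}$. It must be nonnegative, which gives $s^2\le r^2(1-\alpha)^2/(1-2\alpha)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\overline\theta_0=0$ and $\overline\theta_{t+1}=\Pi(\overline\theta_t-\gamma\nabla R(\overline\theta_t))$. The values $R(\overline\theta_t)$ do not increase, so~\eqref{eq:descent} gives $R(\overline\theta_T)-R^\star\le1/(2\gamma T)$. Put
\[
\Delta_t=\theta_t-\overline\theta_t,\qquad E_t=\max_{i\in\cH}\|\nabla\widehat R_i(\overline\theta_t)-\nabla R(\overline\theta_t)\| .
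\]
Since $\overline\theta_t$ is deterministic, $\E E_t^2\le n/m$. Co-coercivity is equivalent to $\|\nabla\widehat R_i(\theta_t)-\nabla\widehat R_i(\overline\theta_t)-\Delta_t/2\|\le\|\Delta_t\|/2$. Therefore
\begin{equation}\label{eq:ball}
\big\|g_t^{(i)}-\nabla R(\overline\theta_t)-\tfrac12\Delta_t\big\|\le\tfrac12\|\Delta_t\|+E_t\qquad(i\in\cH).
\end{equation}
By confinement and the non-expansiveness of $\Pi$,
\[
\|\Delta_{t+1}\|\le(1-\tfrac\gamma2)\|\Delta_t\|+\gamma\lambda(\tfrac12\|\Delta_t\|+E_t)=\Big(1+\frac{\gamma(\lambda-1)}2\Big)\|\Delta_t\|+\gamma\lambda E_t .
\]
Unroll the recursion, take expectations, and use that $R$ is $1$-Lipschitz.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prescribe the messages for each training set, without reference to a loss, and analyze the resulting \emph{planned run}. We then construct a loss whose gradients are the prescribed honest messages.

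\subsection{Parameters}

Throughout, $c>0$ is a small absolute constant, and $K$ is a large one chosen after $c$. The notation $\cO(\cdot)$ hides absolute constants that depend on neither. Put
\[
b=\lceil f/2\rceil,\qquad k=\lfloor n/b\rfloor,\qquad N=6k,\qquad\beta=\frac1{2k},
\]
\[
J=\frac{nm\lambda}\gamma,\qquad\Lambda=K\log J,\qquad\mu=\frac c{k^2\lambda\Lambda},\qquad\eta=\frac\mu J,\qquad\xi=\eta^{20}.
\]
Since $n\ge2f+1\ge4b-1$, we have $k\ge3$. Also $1/(2\alpha)\le k\le2/\alpha$, $J\ge3$ and $c/(KJ^4)\le\eta\le c/K$. For large $K$, the number $\eta$ is thus as small as we wish, and
\[
\eta\le\min\Big\{\gamma\mu,\ \frac\mu\lambda,\ \frac\gamma{4n},\ \frac1{N\lambda},\ \frac1{nm}\Big\},\qquad\exp(-\Lambda/16)\le\eta^9 .
\]
We use these inequalities freely. We assume $d\ge\eta^{-43}$, which follows from $d\ge J^{C_1}$ for large $C_1$.

\paragraph{Blocks.}
Split the workers into $k$ blocks of size $b$ and at most $b-1$ leftover workers. Since $2b-1\le f$, we can do this so that block $k$ and all leftovers are Byzantine. Write $F[g_1,\dots,g_k]$ for the output when all workers in block $i$ send $g_i$ and the leftovers send $\frac1k\sum_ig_i$. By anonymity, $F[\cdot]$ is symmetric in its $k$ arguments. For a permutation $\pi$ of $[k]$, let
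\[
\mathcal A_\pi=\big\{g\in(\R^d)^k:\ \ip{F[g]}{g_{\pi(1)}}\ge\dots\ge\ip{F[g]}{g_{\pi(k)}}\big\}.
\]
The distance between two tuples is $\max_i\|g_i-g_i'\|$. Fix a dense sequence in each $\mathcal A_\pi$.

\paragraph{Data and frames.}
Let $p$ be uniform on a set $\cZ$ of size $50n^2m^2$. Let $\mathfrak S$ be the set of tuples $(\cD_i)_{i\in\cH}$ of pairwise disjoint $m$-subsets of $\cZ$. With probability at least $0.99$ the honest samples are distinct. Conditionally on this, $\cS$ is uniform on $\mathfrak S$.

Draw a uniformly random orthonormal family of \emph{shared} vectors $e_0$ and $w_{t,z}$, for $0\le t<N$ and $z\in\cZ$. Then, independently for each $\cS\in\mathfrak S$, extend this family uniformly at random by orthonormal \emph{private} vectors $e_1,\dots,e_{k-1}$ and $q_{t,j}$, for $t<N$ and $j\in\cB$. The extended family has $\cO(\eta^{-3})\le d/2$ members. Define
\[
q_{t,i}=\frac1{\sqrt m}\sum_{z\in\cD_i}w_{t,z}\quad(i\in\cH),\qquad\zeta_i=e_i-\frac1{k-1}\sum_{j=1}^{k-1}e_j\quad(1\le i<k).
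\]
The \emph{frame} of $\cS$ consists of $e_0,\dots,e_{k-1}$ and all $q_{t,i}$ with $t<N$ and $i\in[n]$. It is distributed as the image of a fixed orthonormal family under a Haar rotation. We add the superscript $\cS$ when several training sets are involved.

\paragraph{Profiles.}
The coordinate $\tau=\ip\theta{e_0}$ serves as a clock. It is driven by $h(\tau)=\mu(\tau-\frac12)^2$. Fix a nonzero $C^2$ function $\psi_0\ge0$, supported in $[\frac18,\frac14]$, with $\psi_0,|\psi_0'|,|\psi_0''|\le1$. Put
\[
\psi(\tau)=\int_0^\infty\Lambda\exp(-\Lambda s)\,\psi_0(\tau+s)\,ds,\qquad\Psi(\tau)=\int_{-\infty}^\tau\psi .
\]
Then $\psi\ge0$, and $\Psi,\psi,|\psi'|,|\psi''|\le1$. The function $\psi$ vanishes on $[\frac14,\infty)$, and $\Psi(\frac14)=\int\psi_0$ is a positive absolute constant. Moreover,
\begin{equation}\label{eq:psi}
\psi'\le\Lambda\psi,\qquad\psi\le\Lambda\Psi,\qquad\psi^2\le2\Psi,\qquad(\psi')^2\le2\psi .
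\end{equation}
The first inequality holds because $\psi'=\Lambda(\psi-\psi_0)$, and the second is its integral. The third is the integral of $(\psi^2)'\le2\psi$. The fourth follows from $0\le\psi(\tau-\psi'(\tau))\le\psi(\tau)-\psi'(\tau)^2/2$. Since $\psi(\tau)\le\exp(-\Lambda(\frac18-\tau))$ for $\tau\le\frac18$, we also have
\begin{equation}\label{eq:early}
\psi(\tau),\ \Psi(\tau)\le\eta^9\qquad\text{for }\tau\le\tfrac1{16}.
\end{equation}
Finally, define the size of the disagreement and a nondecreasing threshold:
\begin{equation}\label{eq:rY}
r(\tau)=\frac{c\mu}\lambda\psi(\tau),\qquad Y(\tau)=\eta^8+\frac c{36k^2\lambda}\Psi(\tau).\qquad\text{By~\eqref{eq:psi},}\quad\lambda r\le36c\,Y .
\end{equation}

\subsection{A Symmetric Configuration}

Let $u$ be one of the vectors $-q_{t,j}$ with $j\in\cB$, and put $a_i=\zeta_i+\beta u$. Then $\|a_i\|^2=\frac{k-2}{k-1}+\beta^2\le1$. Let $0<\rho\le\frac14$ and $0\le r\le\rho/4$, and write $\varsigma=\sqrt{k/(k-1)}$. Consider the equation
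\begin{equation}\label{eq:phi}
\sin\varphi+\beta\frac r\rho\cos\varphi=\frac\varsigma k\,\frac r\rho .
\end{equation}
On $[0,\pi/3]$ the left side has derivative at least $\frac13$. It is at most the right side at $0$ and exceeds it at $\pi/3$. So there is a unique root $\varphi$ in this interval. The root is an $\cO(1)$-Lipschitz function of $r/\rho$, and $\sin\varphi\ge\beta r/\rho$. Put $\nu=\sin\varphi\,e_0-\cos\varphi\,u$, and define the tuple $G(\rho,r)$ by
\[
G_i=-\rho e_0+ra_i\quad(i<k),\qquad G_k=-\rho e_0+r(\beta u+\varsigma\nu).
\]
These vectors have norm at most $1$.

\begin{lemma}\label{lem:gram}
The Gram matrix of $G(\rho,r)$ is invariant under permutations of $[k]$.
\end{lemma}
\begin{proof}
The centroid is $\overline G=-\rho e_0+r\beta u+r\varsigma\nu/k$. It is orthogonal to each $\zeta_i$, and by~\eqref{eq:phi} to $\nu$. We have $G_i-\overline G=r(\zeta_i-\varsigma\nu/k)$ for $i<k$, and $G_k-\overline G=r\varsigma\frac{k-1}k\nu$. Using $\ip{\zeta_i}{\zeta_j}=\mathbf 1_{i=j}-\frac1{k-1}$, we obtain $\ip{G_i}{G_j}=\|\overline G\|^2+r^2(\mathbf 1_{i=j}-\frac1k)$ for all $i,j\in[k]$.
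\end{proof}

\subsection{The Planned Run}

Fix $\cS\in\mathfrak S$. The planned run is $\theta_0=0$ and $\theta_{t+1}=\theta_t-\gamma v_t$, where $v_t$ is the output of $F$ on the messages below. Write $\tau_t=\ip{\theta_t}{e_0}$ and $\theta_t^\perp=\theta_t-\tau_te_0$.

\paragraph{Seeding rounds ($t<N$).}
Let $\overline\tau_0=0$ and $\overline\tau_{t+1}=\overline\tau_t-\gamma h'(\overline\tau_t)$. Then $\overline\tau_N\le N\mu\le\frac1{32}$, and each increment up to time $N$ is at least $\gamma\mu/2$. In round $t$, worker $i\in[n]$ sends
\[
h'(\overline\tau_t)e_0+\eta^5q_{t,i}.
\]
By confinement,
\begin{equation}\label{eq:seed}
\|\theta_t-\overline\tau_te_0\|\le N\lambda\eta^5\le\eta^4\qquad(t\le N).
\end{equation}
In particular $0<\tau_N\le\frac1{16}$. Call $\cS$ \emph{good} if its frame has the following two properties.
\begin{enumerate}[label=(G\arabic*),itemsep=2pt]
\item Some $u\in\{-q_{t,j}:t<N,\ j\in\cB\}$ has $\ip{\theta_N}u\ge\eta^6$. Also, $|\ip{\theta_N}{\zeta_i}|\le\eta^9$ for all $i<k$.
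\item For every $u$ in this set, every permitted pair $(\rho,r)$ and every $\pi$, the tuple $G(\rho,r)$ is at distance less than $\xi$ from $\mathcal A_\pi$.
\end{enumerate}
We continue the run only if $\cS$ is good, and we let $u$ be the first vector that satisfies (G1).

\paragraph{Growth rounds ($t\ge N$).}
Put
\[
x_t=\ip{\theta_t}u,\qquad\chi_{t,i}=\ip{\theta_t}{\zeta_i},\qquad y_{t,i}=\ip{\theta_t}{a_i}=\beta x_t+\chi_{t,i}.
\]
Let $r_t,r_t',Y_t,Y_t'$ be the values of $r,r',Y,Y'$ at $\tau_t$, and define
\[
\omega_t=r_t'(\beta x_t-Y_t)-r_tY_t',\qquad\rho_t=-h'(\tau_t)-\omega_t .
\]
If $r_t<\eta^{10}$, the blocks send $G(\rho_t,r_t)$. Otherwise we call the round \emph{steered}. In that case, let $\pi$ list $k$ first, followed by the indices $i<k$ in nonincreasing order of $\chi_{t,i}$, with ties broken by index. The blocks send the first tuple in the dense sequence of $\mathcal A_\pi$ that is at distance less than $\xi$ from $G(\rho_t,r_t)$. In both cases the leftovers send the mean of the $k$ block messages.

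The run is a measurable function of the frame. Call a round $t\ge N$ \emph{active} if $\tau_t<\frac14$.

\begin{lemma}\label{lem:run}
If $\cS$ is good, the planned run is well defined, $\|\theta_t\|<1$, and $\tau_t$ increases to $\frac12$. There are at most $1/(\gamma\mu)$ active rounds, and $\theta_t^\perp$ is constant after them. In each active round,
\begin{equation}\label{eq:step}
\gamma\mu/3\le\tau_{t+1}-\tau_t\le2\gamma\mu,\qquad\|\theta_{t+1}^\perp-\theta_t^\perp\|\le6c(\tau_{t+1}-\tau_t).
\end{equation}
For all $t\ge N$ and $i<k$,
\begin{gather}
x_t\ge\frac{\eta^6}2+\frac c{6k\lambda}\Psi(\tau_t),\label{eq:x}\\
|\chi_{t,i}|\le\gamma\mu,\qquad y_{t,i}\ge2Y_t,\qquad\omega_t^2=\cO(c\mu\,r_tY_t).\label{eq:inv}
\end{gather}
\end{lemma}
\begin{proof}
\textit{(i) The clock.} Suppose inductively that $\|\theta_t\|<1$ and that round $t$ is active. Then $|\omega_t|\le3c\mu$, so $(\frac12-3c)\mu\le\rho_t\le(1+3c)\mu$. Since $r_t\le c\mu$, the pair $(\rho_t,r_t)$ is permitted. The first $k-1$ blocks contain all honest workers, and their messages lie within $2r_t$ of $-\rho_te_0$. Hence
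\begin{equation}\label{eq:v}
\|v_t+\rho_te_0\|\le2\lambda r_t=2c\mu\psi(\tau_t).
\end{equation}
This gives~\eqref{eq:step} and the bound on the number of active rounds.

By~\eqref{eq:psi} and $\Lambda\mu\le c$, we have $\psi(\tau')\le2\psi(\tau)$ whenever $0\le\tau'-\tau\le2\gamma\mu$. So in each active round $s$,
\begin{equation}\label{eq:riemann}
\gamma\mu\,\psi(\tau_s)\le6\int_{\tau_s-\gamma\mu/3}^{\tau_s}\psi,\qquad\psi(\tau_s)(\tau_{s+1}-\tau_s)\ge\frac12\int_{\tau_s}^{\tau_{s+1}}\psi .
\end{equation}
The intervals in the first inequality do not overlap. Summing~\eqref{eq:v} and using~\eqref{eq:seed}, we obtain
\begin{equation}\label{eq:perp}
\|\theta_t^\perp\|\le\eta^4+12c\,\Psi(\tau_t),
\end{equation}
and likewise at time $t+1$. This closes the induction.

Once $\tau_t\ge\frac14$, we have $r_t=\omega_t=0$. All messages then equal $h'(\tau_t)e_0$, and so does $v_t$. Thus $\theta_t^\perp$ stays fixed, and $\frac12-\tau_t>0$ is multiplied by $1-2\gamma\mu$ in each round.

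\textit{(ii) Growth along $u$.} In a steered round, the message of block $k$ has the largest inner product with $v_t$. We have $G_k-\frac1{k-1}\sum_{i<k}G_i=r_t\varsigma\nu$ and $\|v_t\|\le1$. Hence $\ip{v_t}\nu\ge-2\xi/r_t\ge-2\eta^{10}$, that is,
\[
\cos\varphi\,(x_{t+1}-x_t)\ge\sin\varphi\,(\tau_{t+1}-\tau_t)-2\gamma\eta^{10}.
\]
Now $\frac12\le\cos\varphi\le1$ and $\sin\varphi\ge\beta r_t/\rho_t\ge r_t/(3k\mu)$. Therefore
\begin{equation}\label{eq:gain}
x_{t+1}-x_t\ge\frac{r_t}{3k\mu}(\tau_{t+1}-\tau_t)-\cO(\gamma\lambda\eta^{10}).
\end{equation}
This also holds in an active round that is not steered, by~\eqref{eq:v} and $r_t<\eta^{10}$. The error terms sum to $\cO(\lambda\eta^{10}/\mu)=\cO(\eta^9)$. Summing~\eqref{eq:gain} and using (G1) and~\eqref{eq:riemann},
\[
x_t\ge\eta^6+\frac c{6k\lambda}\big(\Psi(\tau_t)-\Psi(\tau_N)\big)-\cO(\eta^9).
\]
With~\eqref{eq:early}, this proves~\eqref{eq:x}. In particular $\beta x_t\ge3Y_t$.

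\textit{(iii) Balance between the blocks.} Let $\osc$ denote the largest entry of a vector minus its smallest entry. The increments $\iota_i=\chi_{t+1,i}-\chi_{t,i}=-\gamma\ip{v_t}{\zeta_i}$ satisfy $\osc(\iota)\le4\gamma\lambda r_t$, by~\eqref{eq:v}. Suppose that the round is steered and that $i$ precedes $j$ in $\pi$, with $i,j<k$. Then $\chi_{t,i}\ge\chi_{t,j}$. Since $G_i-G_j=r_t(\zeta_i-\zeta_j)$, we also have $\iota_i\le\iota_j+2\gamma\eta^{10}$. Hence
\[
-\osc(\iota)\le\chi_{t+1,i}-\chi_{t+1,j}\le\osc(\chi_t)+2\gamma\eta^{10}.
\]
In a round that is not steered, $\osc(\iota)\le4\gamma\lambda\eta^{10}$. So in every active round,
\[
\osc(\chi_{t+1})\le\max\{\osc(\chi_t),\,4\gamma\lambda r_t\}+\cO(\gamma\lambda\eta^{10}).
\]
Since $\sum_i\chi_{t,i}=0$, this and (G1) give $|\chi_{t,i}|\le4\gamma\lambda\max_{N\le s\le t}r_s+\cO(\eta^9)$. The right side is at most $\gamma\mu$, because $\lambda r\le c\mu$. It is also at most $Y_t$, by~\eqref{eq:rY}. Thus $y_{t,i}\ge3Y_t-Y_t=2Y_t$.

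\textit{(iv) The bound on $\omega_t$.} We have $\omega_t^2\le2(r_t')^2(\beta x_t)^2+2r_t^2(Y_t')^2$. By~\eqref{eq:psi}, $(r_t')^2\le2c\mu r_t/\lambda$ and $(Y_t')^2\le2Y_t$. By~\eqref{eq:perp}, $(\beta x_t)^2=\cO(\lambda Y_t)$. Since $r_t\le c\mu$, both terms are $\cO(c\mu r_tY_t)$.
\end{proof}

\subsection{Choice of the Frames}

We use two concentration inequalities. If $w$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $v$ is fixed with $\|v\|\le1$, then
\begin{equation}\label{eq:cap}
\Prob(|\ip vw|>\xi)\le2\exp(-d\xi^2/4).
\end{equation}
Next, there is an absolute constant $c'>0$ such that, for a Haar rotation $U\in SO(d)$ with $d\ge3$, every function $\Phi$ that is $1$-Lipschitz in the Frobenius norm satisfies
\begin{equation}\label{eq:haar}
\Prob(|\Phi(U)-\E\Phi(U)|\ge s)\le2\exp(-c'ds^2)\qquad(s\ge0);
\end{equation}
see \citet[Theorem 5.17]{meckes2019}. Note that $d\xi^2\ge\eta^{-3}$. All union bounds below involve $\exp(\cO(\eta^{-2}))$ events, so their total failure probability is as small as we wish.

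\begin{lemma}\label{lem:frames}
The shared and private vectors can be chosen so that at least $93\%$ of the elements of $\mathfrak S$ are good and, for all distinct good $\cS,\cS'$, all $t\ge0$ and all $i<k$,
\begin{equation}\label{eq:orth}
|\ip{\theta_t^{\cS}}{u^{\cS'}}|\le\xi,\qquad|\ip{\theta_t^{\cS}}{\zeta_i^{\cS'}}|\le\xi .
\end{equation}
\end{lemma}
\begin{proof}
We first show that a fixed $\cS$ is good with probability at least $0.94$.

\textit{(i) Property (G1).} Fix $t<N$. Let $\overline g$ be the mean of the $n$ messages of round $t$, and let $\overline q=\frac1n\sum_iq_{t,i}$. Every message has inner product $\eta^5/n$ with $\overline q$, and $\|\overline g\|^2$ with $\overline g$. So the projection of $\overline q$ onto the span of the messages is $\eta^5\overline g/(n\|\overline g\|^2)$. The vectors $\zeta_i$, and $q_{s,j}$ for $s\ne t$, are orthogonal to that span. By confinement, $\|v_t-\overline g\|\le\lambda\eta^5\le\|\overline g\|/2$, so $\ip{v_t}{\overline g}\ge\|\overline g\|^2/2$.

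Condition on the messages of round $t$. Then $v_t$ is fixed, and the law of the frame is invariant under rotations that fix the messages. Apply~\eqref{eq:cap} to the components orthogonal to their span. With probability at least $0.995$, for all $t<N$,
\begin{equation}\label{eq:scores}
\frac1n\sum_{i=1}^n\ip{v_t}{q_{t,i}}\ge\frac{\eta^5}{2n}-\xi,\qquad|\ip{v_t}{\zeta_i}|\le\xi\ \ (i<k),\qquad|\ip{v_t}{q_{s,j}}|\le\xi\ \ (s\ne t,\ j\in[n]).
\end{equation}

Now permute $(q_{t,i})_{i\in[n]}$ uniformly at random, independently for each $t$. This preserves the law of the frame. By anonymity, it changes no $v_t$. So with probability at least $1-(1-\alpha)^N\ge1-\exp(-3)>0.95$, there is a round $t$ in which $\max_i\ip{v_t}{q_{t,i}}$ is attained at some $j\in\cB$. If~\eqref{eq:scores} also holds, then
\[
\ip{\theta_N}{-q_{t,j}}=\gamma\sum_{s<N}\ip{v_s}{q_{t,j}}\ge\gamma\Big(\frac{\eta^5}{2n}-N\xi\Big)\ge\eta^6,\qquad|\ip{\theta_N}{\zeta_i}|\le N\xi\le\eta^9 .
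\]

\textit{(ii) Property (G2).} Fix the index of $u$, and fix $\rho$, $r$ and $\pi$. The tuple $G(\rho,r)$ has the law of $UG^0$, for a fixed tuple $G^0$ and a Haar rotation $U$. By Lemma~\ref{lem:gram} and $d>k$, each permutation of $G^0$ is realized by a rotation. So $UG^0$ is exchangeable. The $k!$ sets $\mathcal A_\pi$ cover all tuples, and $F[\cdot]$ is symmetric. Hence $\Prob(UG^0\in\mathcal A_\pi)\ge1/k!$.

The function $\Phi(U)=\operatorname{dist}(UG^0,\mathcal A_\pi)$ is $1$-Lipschitz, and it vanishes with probability at least $1/k!$. By~\eqref{eq:haar},
\[
\E\Phi\le\sqrt{\log(2\,k!)/(c'd)}\le\xi/4,\qquad\text{and therefore}\qquad\Prob(\Phi\ge\xi/2)\le2\exp(-c'd\xi^2/16).
\]
The tuple $G^0$ is an $\cO(1)$-Lipschitz function of $(\rho,r,\varphi)$. So the set of such tuples contains a $\xi/2$-net of size $\cO(\xi^{-3})$. A union bound over the net, the $Nf$ choices of $u$ and the $k!$ permutations shows that (G2) holds with probability at least $0.995$.

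\textit{(iii) Near-orthogonality.} Let $\cS\ne\cS'$. Condition on the shared vectors and on the private vectors of $\cS$, and suppose that $\cS$ is good. This fixes its planned run, whose points have norm less than $1$. Each $\zeta_i^{\cS'}$, and each $q_{s,j}^{\cS'}$ with $j\in\cB$, has norm at most $1$ and a uniformly random direction orthogonal to the shared vectors. After round $N+1/(\gamma\mu)$ the run moves only along $e_0$, so only $\cO(1/\eta)$ values of $t$ matter. Also $\log|\mathfrak S|\le nm\log|\cZ|=\cO(\eta^{-2})$. By~\eqref{eq:cap} and a union bound, all the inequalities~\eqref{eq:orth} hold with probability at least $0.99$.

The fraction of good training sets, multiplied by the indicator of~\eqref{eq:orth}, thus has expectation at least $0.93$. Some realization attains at least this value.
\end{proof}

We fix such a realization from now on.

\subsection{Construction of the Loss}

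Fix $z\in\cZ$. We prescribe three kinds of triples (point, gradient, value).
\begin{itemize}[itemsep=2pt]
\item The \emph{clock triples} $(\tau e_0,\,h'(\tau)e_0,\,h(\tau))$ for $\tau\in\{\frac14,\frac12\}$.
\item For each good $\cS$ that contains $z$, and each $t<N$, the \emph{seeding triple}
\[
\big(\theta_t,\ g,\ h(\overline\tau_t)+\ip g{\theta_t-\overline\tau_te_0}\big),\qquad\text{where }g=h'(\overline\tau_t)e_0+\sqrt m\,\eta^5w_{t,z}.
\]
\item For each good $\cS$ that contains $z$, and each $t\ge N$, the \emph{growth triple}
\[
\big(\theta_t,\ g,\ h(\tau_t)+r_t(y_{t,i}-Y_t)\big).
\]
Here $i<k$ is the block of the worker that holds $z$, and $g$ is the planned message of that block.
\end{itemize}

\begin{lemma}\label{lem:slack}
These triples satisfy the hypotheses of Lemma~\ref{lem:interp}.
\end{lemma}
\begin{proof}
All points have norm at most $1$, and all gradients have norm at most $2\mu\le\frac12$. So changing the entries of two triples by at most $s\le1$ changes $D$ by $\cO(s)$.

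The \emph{nominal version} of a growth triple has the gradient $(h'(\tau_t)+\omega_t)e_0+r_ta_i$. It differs from the true triple by at most $\xi$, and only in steered rounds. For a growth triple $A$, write $\tau_A,r_A,\omega_A,a_A,y_A$, and so on, for the associated quantities. For a clock triple, at any $\tau\in[0,\frac12]$, set $r_A=\omega_A=0$. Throughout, $\delta=\tau_A-\tau_B$.

\textit{(i) Different runs.} Let $A$ and $B$ be nominal growth triples or clock triples, not both from the same run. A direct expansion gives
\[
V_A-V_B-\ip{g_B}{\theta_A-\theta_B}=\mu\delta^2-\omega_B\delta+r_A(y_A-Y_A)+r_B\big(Y_B-\ip{a_B}{\theta_A}\big).
\]
By~\eqref{eq:inv}, we have $r_A(y_A-Y_A)\ge r_AY_A$ and
\[
|\omega_B\delta|\le\mu\delta^2/4+\omega_B^2/\mu\le\mu\delta^2/4+\cO(c)\,r_BY_B .
\]
If $B$ is a growth triple, then $|\ip{a_B}{\theta_A}|\le2\xi\le cY_B$, by~\eqref{eq:orth} or because $a_B\perp e_0$. Finally, by~\eqref{eq:rY} and~\eqref{eq:inv},
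\[
\|g_A-g_B\|^2\le5\big(4\mu^2\delta^2+\omega_A^2+\omega_B^2+r_A^2+r_B^2\big)=\cO(c)\big(\mu\delta^2+r_AY_A+r_BY_B\big).
\]
For small $c$ we conclude that
\begin{equation}\label{eq:cross}
D(A,B)\ge\tfrac12\big(\mu\delta^2+r_AY_A+r_BY_B\big).
\end{equation}
If neither triple comes from a steered round, the true triples are the nominal ones. Otherwise the right side is at least $\eta^{18}/2$, which exceeds the error $\cO(\xi)$.

\textit{(ii) The same run.} Let $A\ne B$ be nominal growth triples of one run, so that $a_A=a_B$. Put $W=rY$. Then $\omega_B=r_B'(y_B-\chi_B)-W_B'$, and
\begin{multline*}
V_A-V_B-\ip{g_B}{\theta_A-\theta_B}=\mu\delta^2+(r_A-r_B-r_B'\delta)\,y_A\\+r_B'\delta\,(y_A-y_B+\chi_B)-(W_A-W_B-W_B'\delta).
\end{multline*}
If neither round is active, the triples are the true ones and $D(A,B)=\mu\delta^2-4\mu^2\delta^2\ge0$.

Otherwise $|\delta|\ge\gamma\mu/3$. Lemma~\ref{lem:run} then gives $|\chi_B|\le3|\delta|$ and $|y_A|\le1$, and it bounds both $|y_A-y_B|$ and $|x_A-x_B|$ by $6c|\delta|$. The functions $r'$, $r''$ and $W''$ are $\cO(c\mu)$. So the last three terms of the display are $\cO(c\mu\delta^2)$. For the same reasons,
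\begin{equation}\label{eq:lip}
|r_A-r_B|+|\omega_A-\omega_B|=\cO(c\mu|\delta|),
\end{equation}
so $\|g_A-g_B\|^2=\cO(\mu^2\delta^2)$. Hence $D(A,B)\ge\mu\delta^2/2\ge\eta^3/18$, which exceeds the error $\cO(\xi)$.

\textit{(iii) Seeding triples.} Two seeding triples with the same $t$ lie on one affine function, so $D=0$ for them. In every other pair that involves a seeding triple, replace each seeding triple by the clock triple at $\overline\tau_t$, and each growth triple by its nominal version. By~\eqref{eq:seed} and $\sqrt m\,\eta^5\le\eta^4$, this changes $D$ by $\cO(\eta^4)$. The new pair has $|\delta|\ge\gamma\mu/2-\eta^4\ge\gamma\mu/3$. By~\eqref{eq:cross}, the original pair has $D\ge\eta^3/18-\cO(\eta^4)>0$.
\end{proof}

Let $\ell_1(\cdot;z)$ be the function given by Lemma~\ref{lem:interp}. To penalize unseen samples, define the closed convex set
\[
\mathcal K_z=\{\theta:\ \ip\theta{u^{\cS}}\le\xi\ \text{ for every good $\cS$ that does not contain $z$}\},
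\]
and let
\[
\ell_2(\theta;z)=\min_x\Big\{\tfrac12\operatorname{dist}(x,\mathcal K_z)+\tfrac14\|x-\theta\|^2\Big\}.
\]
This function is nonnegative, convex, $\frac12$-Lipschitz and $\frac12$-smooth. Since $0\in\mathcal K_z$, it equals $\frac14\operatorname{dist}(\theta,\mathcal K_z)^2$ on $\Theta$. Its value and gradient vanish on $\mathcal K_z$. That set contains the line $\R e_0$. By~\eqref{eq:orth}, it also contains the planned run of every good $\cS$ that contains $z$.

The loss $\ell=\ell_1+\ell_2$ is regular. It has value $0$ and gradient $0$ at $e_0/2$ for every $z$. Hence $\ell\ge0$ and $R^\star=0$.

\subsection{The Attack and Its Effect}

With probability at least $0.99\cdot0.93>0.9$, the training set $\cS$ is good. Assume this. In round $0$, honest worker $i$ sends $h'(0)e_0+\eta^5q_{0,i}$. This reveals $\cD_i$, because the vectors $w_{0,z}$ are orthonormal. The Byzantine workers decode $\cS$ and send their planned messages in all rounds. (If decoding does not give a good training set, they send $0$.) At each planned point, the prescribed gradients of the samples in $\cD_i$ average to the planned message of worker $i$. Since $\|\theta_t\|<1$, induction shows that~\eqref{eq:gd} follows the planned run.

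At least half of the points of $\cZ$ are outside $\cS$. For each of them, $\operatorname{dist}(\theta,\mathcal K_z)\ge\ip\theta u-\xi$. The clock triple at $\frac14$ gives an affine minorant of every $\ell_1(\cdot;z)$. Since $\ell_1,\ell_2\ge0$, every $\theta\in\Theta$ satisfies both
\begin{equation}\label{eq:risk}
R(\theta)\ge\tfrac18\big(\ip\theta u-\xi\big)_+^2\qquad\text{and}\qquad R(\theta)\ge\frac\mu{16}-\frac\mu2\Big(\ip\theta{e_0}-\frac14\Big).
\end{equation}
Let $x_\star=c\,\Psi(\frac14)/(6k\lambda)$. By~\eqref{eq:x}, $\ip{\theta_t}u\ge x_\star$ whenever $\tau_t\ge\frac14$. By~\eqref{eq:seed} and~\eqref{eq:x}, $\ip{\theta_t}u\ge-\eta^4$ for all $t$. Also $\eta^4+\xi\le x_\star/20$. The constants $c$ and $K$ are now fixed. Using $k\le2/\alpha$ and $\log J\le\lambda\log(nm/\gamma)$, we have
\[
x_\star^2=\Omega\Big(\frac{\alpha^2}{\lambda^2}\Big),\qquad\mu=\Omega\Big(\frac{\alpha^2}{\lambda^2\log(nm/\gamma)}\Big).
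\]

\textit{Part (i).} Let $\theta$ be a convex combination of iterates. If $\ip\theta{e_0}\le\frac5{16}$, then $R(\theta)\ge\mu/32$ by~\eqref{eq:risk}. Otherwise, since every $\tau_t$ is below $\frac12$, the iterates with $\tau_t\ge\frac14$ have total weight at least $\frac14$. Then $\ip\theta u\ge x_\star/4-\eta^4$, and~\eqref{eq:risk} gives $R(\theta)\ge x_\star^2/200$.

\textit{Part (ii).} Let $t\ge2/(\gamma\mu)$. Then $t\ge N+1/(\gamma\mu)$, so $\tau_t\ge\frac14$ and $R(\theta_t)\ge x_\star^2/200$. Every training sample has loss $h(\tau_t)$ at $\theta_t$. By Lemma~\ref{lem:run}, the iterates converge and $h(\tau_t)\to0$.\qed

\section{Proof of Theorem~\ref{thm:pois}}\label{app:pois}

Condition on the poisoned datasets, which are independent of $\cS$. For $i\in\cB$, let $R_i=\widehat R_i$ be the poisoned empirical risk. Let $\mathcal T$ be the set of points that can be reached from $0$ by at most $T$ applications of the maps
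\[
x\mapsto\Pi\Big(x-\frac\gamma{n-f}\sum_{i\in S}\nabla R_i(x)\Big),\qquad S\subset[n],\ |S|=n-f .
\]
This set does not depend on $\cS$, and $|\mathcal T|\le2^{nT+1}$. Since $n-f\ge\max\{2,n/2\}$, we have $\log(2|\mathcal T|)\le3T(n-f)\log2$. Put
\[
\epsilon_i(x)=\nabla\widehat R_i(x)-\nabla R_i(x),\qquad Z^2=\max_{x\in\mathcal T}\frac1{n-f}\sum_{i\in\cH}\|\epsilon_i(x)\|^2 .
\]

\textit{Concentration on the tree.} For fixed $x$, the vector $\epsilon_i(x)$ is an average of $m$ independent centered vectors of norm at most $2$. Hoeffding's inequality in Hilbert space \citep[Theorem 3.5]{pinelis1994} gives $\Prob(\|\epsilon_i(x)\|\ge s)\le2\exp(-ms^2/8)$. Hence $\E\exp(m\|\epsilon_i(x)\|^2/16)\le3$. By independence across workers, $\E\exp(m(n-f)Z^2/16)\le3^{n-f}|\mathcal T|$. Jensen's inequality then gives
\[
\E Z^2\le\frac{16}m(\log3+3T\log2)\le\frac{64T}m .
\]

\textit{Tracking a branch.} Let $S_0,S_1,\dots$ be the subsets selected in the actual run. Let $\overline\theta_t\in\mathcal T$ be the point reached with the same subsets. Each empirical step is non-expansive. At $\overline\theta_t$, it differs from the step in the tree by at most $\frac\gamma{n-f}\sum_{i\in\cH}\|\epsilon_i(\overline\theta_t)\|\le\gamma Z$. Hence
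\begin{equation}\label{eq:track}
\|\theta_t-\overline\theta_t\|\le\gamma TZ\qquad(t\le T).
\end{equation}

\textit{Part (i).} Let $X(x)=(R-\widehat R_\cH)(x)-(R-\widehat R_\cH)(0)$. The expected generalization error is $\E X(\theta_T)$. For fixed $x\in\Theta$, $X(x)$ is an average of $(n-f)m$ independent centered variables, each with range of length at most $2$. By Hoeffding's maximal inequality,
\[
\E\max_{x\in\mathcal T}|X(x)|\le\sqrt{\frac{2\log(2|\mathcal T|)}{(n-f)m}}\le3\sqrt{\frac Tm}.
\]
Since $X$ is $2$-Lipschitz, \eqref{eq:track} gives $|\E X(\theta_T)|\le3\sqrt{T/m}+2\gamma T\,\E Z$. This proves (i).

\textit{Part (ii).} Each $\epsilon_i$ is $2$-Lipschitz. By~\eqref{eq:track}, the root mean square of $\|\epsilon_i(\theta_t)\|$ over $i\in\cH$ is at most $Z'=(1+2\gamma T)Z$. So the mean of the honest gradients is within $Z'$ of $\nabla R(\theta_t)$, and their covariance has trace at most $(\Gamma+Z')^2$. By robustness, the aggregate is within $\sqrt\kappa\,\Gamma+(1+\sqrt\kappa)Z'$ of $\nabla R(\theta_t)$. Sum~\eqref{eq:descent} over $t<T$, use the convexity of $R$, and take expectations.\qed

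\section{Deferred Proofs from Section~\ref{sec:origin}}\label{app:origin}

\subsection{Proof of Proposition~\ref{prop:adaptive}}

We keep the notation of Appendix~\ref{app:lower}. Fix a good $\cS$ and a Byzantine worker, and write its planned messages as $g_t=h'(\tau_t)e_0+\sigma_t$. We claim that for all $t\ge0$,
\begin{equation}\label{eq:sigma}
\|\sigma_{t+1}-\sigma_t\|=\cO(c\mu)(\tau_{t+1}-\tau_t),\qquad\|\theta_{t+1}-\theta_t\|\le2(\tau_{t+1}-\tau_t).
\end{equation}
The second bound follows from~\eqref{eq:seed} and Lemma~\ref{lem:run}. For the first, note that $\tau_{t+1}-\tau_t\ge\gamma\mu/3$ in seeding and active rounds. Errors of size $\cO(\eta^4)$ are therefore harmless there.

For $t\le N$, we have $\|\sigma_t\|=\cO(\eta^4)$ by~\eqref{eq:psi}, \eqref{eq:early} and~\eqref{eq:seed}. For $t\ge N$, the vector $\sigma_t$ is within $\xi$ of $\omega_te_0+r_ta$. Here $a$ is $a_i$, $\beta u+\varsigma\nu$ or $\beta u+\varsigma\nu/k$, according to whether the worker is in a block $i<k$, is in block $k$, or is a leftover. In an active round, $\rho_t$ and $\rho_{t+1}$ are at least $\mu/3$. So by~\eqref{eq:lip}, the ratio $r_t/\rho_t$, and hence $\nu$, changes by $\cO(\tau_{t+1}-\tau_t)$. Together with~\eqref{eq:lip} and $r_t\le c\mu$, this gives the first bound. After the active rounds, $\sigma_t=0$. This proves the claim.

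Now put $V_t=h(\tau_t)+\sum_{s<t}\ip{\sigma_s}{\theta_{s+1}-\theta_s}$, and consider the triples $(\theta_t,g_t,V_t)$. For two of them,
\[
V_A-V_B-\ip{g_B}{\theta_A-\theta_B}=\mu\delta^2\pm\sum_s\ip{\sigma_s-\sigma_B}{\theta_{s+1}-\theta_s},
\]
where $s$ ranges over the steps between the two times. By~\eqref{eq:sigma}, the sum is $\cO(c\mu\delta^2)$ and $\|g_A-g_B\|^2=\cO(\mu^2\delta^2)$. So $D(A,B)\ge0$ for small $c$. By Lemma~\ref{lem:interp}, some regular function has gradient $g_t$ at $\theta_t$ for every $t$.

For each good $\cS$ and each Byzantine worker, add to $\cZ$ a point of probability zero whose loss is this function. The worker decodes $\cS$ from round $0$, takes $m$ copies of the corresponding point as its dataset, and follows the protocol. The run is then the planned run.\qed

\subsection{Proof of Proposition~\ref{prop:identity}}

List the $f$-subsets of $[n]$ as $B_0,\dots,B_{M-1}$, and put $Q=2T+1$. The rule finds the first set $S$ of $n-f$ inputs of smallest diameter $s$. If $s=0$, it returns their common value. Otherwise it computes $j=\lfloor\log_Qs\rfloor\bmod M$ and returns the first input in $S\setminus B_j$. This set is nonempty because $n-f>f$.

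If $n-f$ inputs lie in a ball of radius $r$, then $s\le2r$, and $S$ contains one of these inputs. So the rule is $3$-confined.

We use the notation of the proof of Theorem~\ref{thm:upper}. Let $E=\max\{m^{-1/2},E_0,\dots,E_{T-1}\}$, so that $\E E\le2\sqrt{nT/m}$. Let $B_{j^\star}=\cB$. Let $s_0$ be the smallest number $Q^a\ge E$ whose exponent is an integer $a\equiv j^\star\pmod M$. Then $s_0\le Q^ME$.

We show by induction that $\|\Delta_t\|\le2ts_0$ for $t\le T$. Suppose that this holds for some $t<T$. By~\eqref{eq:ball}, the honest gradients have diameter at most $2(t+1)s_0<Qs_0$, so $s<Qs_0$. If $s\ge s_0$, then $j=j^\star$ and the output is an honest gradient. If $s<s_0$, the output is within $s_0$ of an honest gradient, because $S$ contains an honest worker. A step along an honest gradient is non-expansive, so in both cases
\[
\|\Delta_{t+1}\|\le\|\Delta_t\|+E+s_0\le2(t+1)s_0 .
\]
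Thus $R(\theta_T)-R^\star\le\frac1{2T}+2TQ^ME$. Taking expectations completes the proof.\qed

\end{document}
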